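\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bzero}{\bm{0}}

\title{A short proof of asymptotic normality for the power family\\ in robust Rayleigh regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Rayleigh regression, the minimum density power divergence estimator with tuning parameter $\lambda$ depends on the power $c$ to which the underlying exponential response is raised. \citet{martin2026} obtained its asymptotic distribution for $c<1+1/(2\lambda)$, by a direct argument when $c\leq1$ and from a general theorem, under additional regularity conditions, when $c>1$. This paper gives one short and elementary proof for the whole range. The exponent enters the random part of the estimating function only through a factor which is free of the parameter. As a result, one explicit derivative and the mean and variance of a gamma distribution suffice to show that the scoring map is a contraction, and a single inequality gives the rate and the limit distribution of its fixed point. The additional regularity conditions are not needed. It is also shown that the bound on $c$ cannot be improved.
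\end{abstract}

\textbf{Keywords:} asymptotic normality, contraction, density power divergence, estimating equation, Rayleigh regression.

\section{Introduction}\label{sec-intro}

Rayleigh regression is used to compare ground types in Synthetic Aperture Radar images \citep{palm2019}. Such images contain outlying pixels, against which the minimum density power divergence (DPD) estimators of \citet{basu1998} offer protection. Unlike the maximum likelihood estimator, they change when the magnitude is replaced by its square or by its logarithm. \citet{martin2026} studied this dependence through the responses $T^{c}$, with $T$ exponential. The main result of that paper, its Theorem 3.1, states that the estimating equation has a $\sqrt n$-consistent solution and that every such solution is asymptotically normal, with an explicit variance-covariance matrix.

The proof given there, which appears to be the only one available, treats two cases. For $c\leq1$, uniform bounds are found for the summands of the estimating function and for their derivatives of the first two orders, and these lead to a Lipschitz inequality for the Jacobian matrix. A consequence of the Brouwer theorem, used in the manner of \citet{aitchison1958}, provides a solution in a ball whose radius depends on a prescribed probability. The solution closest to the true value is selected, and a separate expansion gives its limit distribution. For $c>1$ the uniform bounds fail, and the result is taken from the general theorem of \citet{ghosh2013}, whose regularity conditions are added to the hypotheses. An alternative general theory of minimum DPD estimators is due to \citet{juarez2006}. It concerns identically distributed observations and rests on empirical process results, and the explicit conditions of its Theorem 6 include a boundedness assumption which also fails for $c>1$.

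The contribution of this paper is a proof which covers the two cases at once and is shorter than the known proof of the first one (Theorem~\ref{thm-main}). It starts from the identity
\begin{equation}\label{eq-key}
\theta^{-c\lambda}\,(t/\theta)^{(1-c)\lambda}=t^{(1-c)\lambda}\,\theta^{-\lambda}.
\end{equation}
The factor $t^{(1-c)\lambda}$, which is the cause of the unboundedness for $c>1$, does not involve the parameter and is never differentiated. It only has to be square integrable, and this is exactly the condition $c<1+1/(2\lambda)$. The proof uses no second derivative of the estimating function, no topological fixed point theorem, no choice among solutions and no general theorem on M-estimators. It dispenses with the conditions of \citet{ghosh2013} and shows that the solution is locally unique. Two complements follow with little additional work, an extension to unbounded explanatory variables (Proposition~\ref{prp-design}) and the necessity of the bound on $c$ (Proposition~\ref{prp-sharp}).

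The tools are classical. Solving estimating equations by the inverse function theorem or by a contraction is the method of \citet{foutz1977}, \citet{yuan1998} and \citet{jacod2018}, and the deterministic step used below is essentially Theorem 2.1 of \citet{kuchibhotla2018}. It takes a few lines and is written out. The control of a supremum by dominated convergence is the usual device in uniform laws of large numbers \citep{jennrich1969}. The standardized responses, the values of the three expectations which are needed and the use of the Chebyshev inequality at the true value are common to this proof and to that of \citet{martin2026}. The cancellation of exponents in (\ref{eq-key}) also occurs in that paper, in the derivation of the estimating equation. Here it is used to control the Jacobian matrix.

Section~\ref{sec-model} recalls the model, Section~\ref{sec-mdpde} states the theorem, Section~\ref{sec-scope} examines its conditions and Section~\ref{sec-conclusions} compares the two proofs. The Appendix contains the complete arguments.

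\section{The model and the power family}\label{sec-model}

The observations $T_1,\ldots,T_n$ are independent and exponentially distributed, with means
\[
\theta_i=\exp\{\bx_i^\top\bbeta\},\qquad i=1,\ldots,n,
\]
where the vectors $\bx_i=(1,x_{i1},\ldots,x_{ik})^\top$ are not random. The true value of the parameter is $\bbeta\in\mathbb{R}^{k+1}$. A generic value is denoted by $\bb$, with $\theta_i(\bb)=\exp\{\bx_i^\top\bb\}$.

For a known real number $c$, the response is $Z_i^{(c)}=T_i^c$ if $c\neq0$ and $Z_i^{(0)}=\log T_i$. Its distribution is exponential for $c=1$, Rayleigh for $c=\frac12$ and type I extreme value for $c=0$. At the point $z$ which corresponds to $T_i=t$, its density function under $\bb$ is
\[
f_i(z;\bb)=\kappa\,\theta_i(\bb)^{-c}\,w^{1-c}e^{-w},\qquad w=t/\theta_i(\bb),
\]
with $\kappa=1/|c|$ for $c\neq0$ and $\kappa=1$ for $c=0$.

\section{Minimum density power divergence estimators}\label{sec-mdpde}

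\subsection{The estimating equation}

For $\lambda>0$, the DPD criterion is
\begin{equation}\label{eq-criterion}
\sum_{i=1}^n\left\{\int f_i^{1+\lambda}(z;\bb)\,dz-\frac{1+\lambda}{\lambda}f_i^{\lambda}(Z_i^{(c)};\bb)\right\}.
\end{equation}
Its integrals are finite precisely when $c<1+1/\lambda$. In that range, with $a=(1-c)\lambda$, let
\begin{equation}\label{eq-je}
e_c(\lambda)=-\frac{c\lambda\,\Gamma(a+1)}{(1+\lambda)^{a+2}},\qquad
j_c(\lambda)=\frac{(a+1+c^2\lambda^2)\,\Gamma(a+1)}{(1+\lambda)^{a+3}}>0,
\end{equation}
and $h(w)=(w-1)w^ae^{-\lambda w}-e_c(\lambda)$. In $j_c(2\lambda)$, accordingly, $a$ becomes $2a$. The stationary points of (\ref{eq-criterion}) are the solutions of
\begin{equation}\label{eq-estimating}
\bu(\bb)=\sum_{i=1}^n\theta_i(\bb)^{-c\lambda}\,\bx_i\,h\bigl(T_i/\theta_i(\bb)\bigr)=\bzero,
\end{equation}
which is equation (8) of \citet{martin2026}. The theorem is a statement about this equation, and the criterion plays no further role. A sequence of solutions means a sequence of random vectors which satisfy (\ref{eq-estimating}) with probability tending to one.

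\subsection{Asymptotic distribution}

Write $\bG_\alpha=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\theta_i^{-\alpha}\bx_i\bx_i^\top$ when this limit exists. The conditions on the design are those of \citet{martin2026}.
\begin{itemize}
\item (C1) The norms $\|\bx_i\|$ have a finite upper bound $M$.
\item (C2) $\bG_\alpha$ exists for $\alpha\in\{0,c\lambda,2c\lambda\}$, and it is positive definite for $\alpha=0$.
\end{itemize}
Under (C1) the numbers $\theta_i^{-c\lambda}$ lie between two positive constants, so that $\bG_{c\lambda}$ is positive definite as well.

\begin{theorem}\label{thm-main}
Suppose that $\lambda>0$, that $c<1+\frac1{2\lambda}$ and that the design satisfies (C1) and (C2). With probability tending to one, (\ref{eq-estimating}) has exactly one solution $\widehat{\bbeta}_n$ within distance $n^{-1/4}$ of $\bbeta$, and $\sqrt n(\widehat{\bbeta}_n-\bbeta)$ is bounded in probability. Every sequence of solutions with the latter property satisfies
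\begin{equation}\label{eq-limit}
\sqrt n(\widehat{\bbeta}_n-\bbeta)\overset{\mathcal L}{\longrightarrow}
\mathcal N\bigl(\bzero,\ \omega_c(\lambda)\,\bG_{c\lambda}^{-1}\bG_{2c\lambda}\bG_{c\lambda}^{-1}\bigr),\qquad
\omega_c(\lambda)=\frac{j_c(2\lambda)-e_c^2(\lambda)}{j_c^2(\lambda)}.
\end{equation}
\end{theorem}

This is Theorem 3.1 of \citet{martin2026}, with local uniqueness added to the conclusion and with the extra hypothesis for $c>1$ removed. The proof considers one step of Fisher scoring, with its matrix held fixed at the limit value. On a ball around $\bbeta$ which shrinks more slowly than $n^{-1/2}$, the Lipschitz constant of this map tends to zero in probability. Its fixed point is therefore asymptotically equivalent to the image of the centre, which differs from $\bbeta$ by a weighted mean of independent and identically distributed random variables.

\section{The role of the conditions}\label{sec-scope}

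The two results of this section are not used in the proof of Theorem~\ref{thm-main}. The first one shows that (C1) can be replaced by the nonsingularity of the matrix which is inverted in (\ref{eq-limit}).

\begin{proposition}\label{prp-design}
Let $\bx_1,\bx_2,\ldots$ be a sequence which does not depend on $n$, and let $M_n=\max_{i\leq n}\|\bx_i\|$. Theorem~\ref{thm-main} remains true if (C1) is replaced by the condition that $\bG_{c\lambda}$ is positive definite, and the radius $n^{-1/4}$ by $n^{-1/4}M_n^{-1/2}$.
\end{proposition}

The second one shows that the conclusion fails for all the remaining exponents for which the criterion is defined.

\begin{proposition}\label{prp-sharp}
Suppose that $\lambda>0$, that $1+\frac1{2\lambda}\leq c<1+\frac1\lambda$ and that (C1) holds. Then (\ref{eq-estimating}) has no sequence of solutions $\widehat{\bbeta}_n$ for which $\sqrt n(\widehat{\bbeta}_n-\bbeta)$ is bounded in probability.
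\end{proposition}

\section{Concluding remarks}\label{sec-conclusions}

The value $c=1$ matters for robustness, since beyond it the influence function is unbounded \citep[Proposition 5.1]{martin2026}. It has no significance for asymptotic normality, whose exact threshold is $c=1+1/(2\lambda)$. Table~\ref{tbl-summary} lists the steps which are removed or shortened by the present proof. As in the original theorem, the result concerns the solutions near the true value, and no claim is made about the global minimizer of (\ref{eq-criterion}).

\begin{table}[htb]
\centering\small
\caption{Ingredients of the two proofs.}\label{tbl-summary}
\begin{tabular}{@{}p{0.22\linewidth}p{0.38\linewidth}p{0.32\linewidth}@{}}
\toprule
& \citet{martin2026} & This paper\\
\midrule
Exponents $c>1$ & General theorem, whose conditions are assumed & No separate case\\
Derivatives of $\bu$ & Two orders, bounded by a recursion & One order, bounded by inspection\\
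Expectations & Gamma integrals and integration by parts & A gamma mean and variance\\
Existence, rate and linearization & Brouwer theorem on a family of balls, choice of the nearest solution, separate expansion & One contraction and the inequality (\ref{eq-final})\\
\bottomrule
\end{tabular}
\end{table}

\section*{Appendix: Proofs}

\textbf{Notation.} Let $d_i=\theta_i^{-c\lambda}$ and $W_i=T_i/\theta_i$. The $W_i$ are independent copies of a standard exponential random variable $W$, and under (C1) the $d_i$ lie between two positive constants. Vectors carry the Euclidean norm and matrices the operator norm. The hypothesis $c<1+\frac1{2\lambda}$ is equivalent to $2a>-1$, that is, to $\E[W^{2a}]<\infty$.

\textbf{(P1) One derivative.} By (\ref{eq-estimating}), $\bu(\bbeta+\bdelta)=\sum_{i=1}^nd_i\bx_i\,g(W_i,\bx_i^\top\bdelta)$, where $g(w,s)=e^{-c\lambda s}h(we^{-s})$. Put $v=we^{-s}$. Since $c\lambda+a=\lambda$ and $\partial v/\partial s=-v$,
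\begin{align*}
g(w,s)&=w^ae^{-\lambda s}(v-1)e^{-\lambda v}-e_c(\lambda)e^{-c\lambda s},\\
q(w,s):=-\frac{\partial g}{\partial s}(w,s)&=w^ae^{-\lambda s}\bigl[v-\lambda(v-1)^2\bigr]e^{-\lambda v}-c\lambda\,e_c(\lambda)e^{-c\lambda s}.
\end{align*}
The function $[v-\lambda(v-1)^2]e^{-\lambda v}$ is bounded for $v>0$. Hence, for some constant $C$,
\begin{equation}\label{eq-envelope}
|q(w,s)|\leq C(1+w^a),\qquad w>0,\quad|s|\leq1.
\end{equation}

\textbf{(P2) Three expectations.} Let $V$ have the gamma distribution with shape $a+1$ and rate $1+\lambda$, and let $m=\Gamma(a+1)/(1+\lambda)^{a+1}$. Then $\E[p(W)W^ae^{-\lambda W}]=m\E[p(V)]$ for every polynomial $p$. The mean of $V$ is $\frac{a+1}{1+\lambda}=1-\frac{c\lambda}{1+\lambda}$ and its variance is $\frac{a+1}{(1+\lambda)^2}$, so that the definitions (\ref{eq-je}) read
\[
e_c(\lambda)=m\E[V-1],\qquad j_c(\lambda)=m\E[(V-1)^2].
\]
The first identity, and the second one with $2\lambda$ in place of $\lambda$ (valid because $2a>-1$), give
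\[
\E[h(W)]=0,\qquad\sigma^2:=\E[h^2(W)]=j_c(2\lambda)-e_c^2(\lambda).
\]
In the same way,
\[
\E[q(W,0)]=m\E[V]-c\lambda\,e_c(\lambda)-\lambda j_c(\lambda)
=m\,\frac{a+1+c^2\lambda^2}{1+\lambda}-\lambda j_c(\lambda)=j_c(\lambda).
\]

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $\bJ=j_c(\lambda)\bG_{c\lambda}$, $r_n=n^{-1/4}$ and $B_n=\{\bdelta:\|\bdelta\|\leq r_n\}$. The vector $\bbeta+\bdelta$ solves (\ref{eq-estimating}) if and only if $\bdelta$ is a fixed point of
\[
\bPhi_n(\bdelta)=\bdelta+\tfrac1n\bJ^{-1}\bu(\bbeta+\bdelta).
\]

\emph{The value at the centre.} By (P2), the characteristic function of $h(W)$ is $\chi(s)=\exp\{-\frac12\sigma^2s^2+o(s^2)\}$ as $s\to0$. That of $n^{-1/2}\bu(\bbeta)=n^{-1/2}\sum_id_i\bx_ih(W_i)$ at a point $\bm t$ is $\prod_i\chi(s_{ni})$, with $s_{ni}=n^{-1/2}d_i\bm t^\top\bx_i$. Since $\max_i|s_{ni}|\to0$ and $\sum_is_{ni}^2\to\bm t^\top\bG_{2c\lambda}\bm t$, it tends to $\exp\{-\frac12\sigma^2\bm t^\top\bG_{2c\lambda}\bm t\}$. Therefore
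\begin{equation}\label{eq-centre}
\sqrt n\,\bPhi_n(\bzero)\overset{\mathcal L}{\longrightarrow}\mathcal N\bigl(\bzero,\sigma^2\bJ^{-1}\bG_{2c\lambda}\bJ^{-1}\bigr),
\end{equation}
which is the distribution in (\ref{eq-limit}).

\emph{The slope.} By (P1), the Jacobian matrix of $\bPhi_n$ satisfies $\bJ\bPhi_n'(\bdelta)=\bJ-\frac1n\sum_id_i\bx_i\bx_i^\top q(W_i,\bx_i^\top\bdelta)$. With $\Delta_n(w)=\sup_{|s|\leq Mr_n}|q(w,s)-q(w,0)|$, it follows that
\begin{equation}\label{eq-slope}
\sup_{\bdelta\in B_n}\|\bJ\bPhi_n'(\bdelta)\|\leq
\Bigl\|\bJ-\frac1n\sum_{i=1}^nd_i\bx_i\bx_i^\top q(W_i,0)\Bigr\|
+\frac1n\sum_{i=1}^nd_i\|\bx_i\|^2\Delta_n(W_i).
\end{equation}
The expectation of the first average tends to $\bJ$, by (P2) and (C2), and its elements have variances $O(1/n)$, by (\ref{eq-envelope}). The second average is nonnegative and has expectation $O(\E[\Delta_n(W)])$. This tends to zero by dominated convergence, because $q$ is continuous, $Mr_n\to0$ and (\ref{eq-envelope}) holds. By the Chebyshev and Markov inequalities, $\ell_n=\sup_{\bdelta\in B_n}\|\bPhi_n'(\bdelta)\|$ tends to zero in probability.

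\emph{The fixed point.} Since $\sqrt n\,r_n\to\infty$, the event $\{\ell_n\leq\frac12,\ \|\bPhi_n(\bzero)\|\leq\frac12r_n\}$ has probability tending to one. On this event $\bPhi_n$ is a contraction of $B_n$ into itself, and so it has a unique fixed point $\bdelta_n$ in $B_n$. This point is measurable, being the limit of the iterates of $\bzero$, and it satisfies
\begin{equation}\label{eq-final}
\|\bdelta_n-\bPhi_n(\bzero)\|=\|\bPhi_n(\bdelta_n)-\bPhi_n(\bzero)\|\leq\ell_n\|\bdelta_n\|\leq2\ell_n\|\bPhi_n(\bzero)\|,
\end{equation}
where the last step holds because the previous one gives $\|\bdelta_n\|\leq\|\bPhi_n(\bzero)\|+\frac12\|\bdelta_n\|$. Outside the event put $\bdelta_n=\bzero$. By (\ref{eq-centre}) and (\ref{eq-final}), $\sqrt n\,\bdelta_n-\sqrt n\,\bPhi_n(\bzero)$ tends to zero in probability. Hence $\widehat{\bbeta}_n=\bbeta+\bdelta_n$ satisfies (\ref{eq-limit}), and in particular it is $\sqrt n$-consistent. Any other $\sqrt n$-consistent sequence of solutions lies in $\bbeta+B_n$, and therefore coincides with $\widehat{\bbeta}_n$, with probability tending to one.
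\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp-design}]
If $y_i\geq0$ and $\frac1n\sum_{i\leq n}y_i$ converges, then $y_n/n\to0$, and hence $\max_{i\leq n}y_i=o(n)$. Taking traces in (C2), the averages of $\|\bx_i\|^2$, $d_i\|\bx_i\|^2$ and $d_i^2\|\bx_i\|^2$ converge. Thus $M_n$ and $\max_{i\leq n}d_i\|\bx_i\|$ are $o(\sqrt n)$, and the radius $r_n=n^{-1/4}M_n^{-1/2}$ satisfies $M_nr_n\to0$ and $\sqrt n\,r_n\to\infty$.

The preceding proof is now repeated with this radius and with $M_n$ in place of $M$. It still holds that $\max_i|s_{ni}|\to0$, which gives (\ref{eq-centre}). In (\ref{eq-slope}), the variance of each element of the first average is at most
\[
\E[q^2(W,0)]\,\frac{M_n^2}{n}\cdot\frac1n\sum_{i=1}^nd_i^2\|\bx_i\|^2\longrightarrow0,
\]
and the expectation of the second average is again $O(\E[\Delta_n(W)])\to0$. The fixed point argument is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp-sharp}]
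Here $-1<a\leq-\frac12$, so that $\E[W^a]<\infty$, while $\E[h^2(W)]=\infty$ because $h(w)\sim-w^a$ as $w\to0^+$. The computation (P1) remains valid. If a $\sqrt n$-consistent sequence of solutions existed, (\ref{eq-envelope}) and the mean value theorem would give, for some constant $C'$ and with probability tending to one,
\[
n^{-1/2}\|\bu(\bbeta)\|=n^{-1/2}\|\bu(\bbeta)-\bu(\widehat{\bbeta}_n)\|\leq C'\sqrt n\,\|\widehat{\bbeta}_n-\bbeta\|\cdot\frac1n\sum_{i=1}^n(1+W_i^a).
\]
The first component of $n^{-1/2}\bu(\bbeta)$, namely $S_n=n^{-1/2}\sum_id_ih(W_i)$, would then be bounded in probability.

On the other hand, by the Fatou lemma, the characteristic function $\chi$ of $h(W)$ satisfies
\[
\liminf_{s\to0}\frac{1-|\chi(s)|^2}{s^2}
=\liminf_{s\to0}\E\left[\frac{1-\cos\{s(h(W_1)-h(W_2))\}}{s^2}\right]
\geq\tfrac12\E\bigl[(h(W_1)-h(W_2))^2\bigr]=\infty.
\]
Since the $d_i$ lie between two positive constants, for every $t\neq0$ the squared modulus of the characteristic function of $S_n$ is
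\[
\prod_{i=1}^n|\chi(td_i/\sqrt n)|^2\leq\exp\Bigl\{-\sum_{i=1}^n\bigl(1-|\chi(td_i/\sqrt n)|^2\bigr)\Bigr\}\longrightarrow0.
\]
A characteristic function is continuous and equal to one at the origin, so no subsequence of $S_n$ converges in distribution. This contradicts the boundedness in probability of $S_n$.
\end{proof}

\end{document}
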